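# 2-Matchings without Short Cycles in Locally Distance-Hereditary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-matching is $C_k$-free if it has no cycle of length at most $k$. For $k\le 4$, the degree sequences of the $C_k$-free 2-matchings form a jump system in every graph. For larger $k$ this fails, and finding a maximum $C_k$-free 2-matching is NP-hard.

For every $k\ge 6$, we determine all graphs, bipartite or not, in which these degree sequences form a jump system. They are the graphs with no induced house, gem, domino or hole on at most $k$ vertices. In particular, the degree sequences of the linear forests of a graph form a jump system if and only if the graph is distance-hereditary.

In bipartite graphs, we show that the same condition is equivalent to Takazawa's Hamilton-laceability condition for all cycles of length at most $k$. His theorem then gives a min-max formula and a polynomial algorithm for these graphs, with $k$ part of the input. Conversely, admitting any one of the excluded subgraphs makes the problem NP-hard. This yields a complexity dichotomy for all classes of bipartite graphs defined by restricting what the cycles of length at most $k$ may induce. For nonbipartite graphs satisfying the condition, we obtain a polynomial algorithm only when overlapping triangles and squares form clusters of bounded size.

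## 1 Introduction

Let $G=(V,E)$ be a simple graph. A *2-matching* is a set $F\subseteq E$ whose degree sequence $d_F\in\mathbf Z^V$ has all entries at most two. It is a *2-factor* if all entries equal two. We call $F$ *$C_k$-free* if it has no cycle of length at most $k$, and a *linear forest* if it has no cycle at all.

As $k$ grows, $C_k$-free 2-factors lead from matching theory to Hamilton cycles. Much of matching theory survives up to $k=4$ and breaks down beyond it. This paper asks which subgraphs cause the breakdown.

### 1.1 Previous Work

Hartvigsen [8] solved the maximum $C_3$-free 2-matching problem, and Mömke [19] recently announced a solution of its weighted version. For $k=4$, the bipartite case has a min-max theorem and polynomial algorithms [9, 15, 21]. In general graphs, Iwamasa, Kobayashi and Takazawa [12] solved the case where the forbidden triangles and squares form edge-disjoint clusters of bounded size, and Noguchi and Terao [20] gave an approximation scheme. For $k\ge5$ the problem is NP-hard [3, 10] and even APX-hard [20]. For $k=6$ it is NP-hard in bipartite graphs [7].

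Cunningham [5] proposed to compare this change in complexity with a change in structure. For $p,q\in\mathbf Z^V$, a *step from $p$ toward $q$* is a vector $\sigma=\pm\chi_v$, where $\chi_v$ is a unit vector, such that $\|p+\sigma-q\|_1<\|p-q\|_1$.

**Definition 1** (Jump systems [2])**.** A nonempty set $J\subseteq\mathbf Z^V$ is a *jump system* if, for all $p,q\in J$ and every step $\sigma$ from $p$ toward $q$ with $p+\sigma\notin J$, there is a step $\tau$ from $p+\sigma$ toward $q$ with $p+\sigma+\tau\in J$.

Jump systems generalize matroids, and the axiom expresses what alternating paths do to degree sequences. Let $J_k(G)$ be the set of degree sequences of the $C_k$-free 2-matchings of $G$. Cunningham [5] showed that $J_k(G)$ is always a jump system for $k=3$, but not for $k\ge5$. His conjecture for $k=4$ was proved by Kobayashi, Szabó and Takazawa [16].

Takazawa [22] found a way past $k=4$. For a family $\mathcal U$ of nonempty vertex sets, he calls a 2-matching *$\mathcal U$-free* if it has at most $|U|-1$ edges inside each $U\in\mathcal U$. A bipartite graph with color classes of equal size is *Hamilton-laceable* if any two vertices of different colors are the ends of a Hamilton path. He solved the maximum $\mathcal U$-free 2-matching problem when $G$ is bipartite and each $G[U]$ is Hamilton-laceable. The conference version of [22] applies this to $k=6$, in bipartite graphs where every cycle of length six has at least two chords. The sequel [23] extends the framework to $t$-matchings. These results give sufficient conditions, and they concern bipartite graphs.

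### 1.2 Our Contribution

An *obstruction* is a graph consisting of a cycle $v_1v_2\cdots v_\ell$ and the following chords:

- a *hole*: $\ell\ge5$ and no chord;
- the *house*: $\ell=5$ and the chord $v_1v_3$;
- the *gem*: $\ell=5$ and the chords $v_1v_3$, $v_1v_4$;
- the *domino*: $\ell=6$ and the chord $v_1v_4$.

By a theorem of Bandelt and Mulder [1], the graphs with no induced obstruction are exactly the *distance-hereditary* graphs.

**Definition 2.** A graph is *$k$-locally distance-hereditary*, or *$k$-DH*, if it has no induced obstruction on at most $k$ vertices.

Our main theorem (Theorem 7) states that, for $k\ge6$ and an arbitrary graph $G$,
$$J_k(G)\text{ is a jump system}\iff G\text{ is $k$-DH}.$$
For $k\le4$ every graph is $k$-DH, so the same equivalence holds by [5, 16]. The threshold between four and five thus reflects the fact that the smallest obstructions have five vertices.

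The theorem has the following algorithmic counterparts.

- A bipartite graph is $k$-DH if and only if all its cycles of length at most $k$ induce Hamilton-laceable graphs (Theorem 14). Hence the method of [22] solves the problem in bipartite $k$-DH graphs for every $k$ (Theorem 16).
- For $k\ge6$, the problem is polynomial in nonbipartite $k$-DH graphs whose triangles and squares form clusters of bounded size (Theorem 17).
- Each single obstruction on at most $k$ vertices makes the problem NP-hard (Theorem 18). So, unless $\mathrm P=\mathrm{NP}$, laceability accounts for every tractable restriction on what short cycles may induce in bipartite graphs (Corollary 19).

The difficulty in Theorem 7 is that an exchange cannot stay inside the union of the two given 2-matchings. If both arise from one cycle by deleting an edge, the exchange must produce a new Hamilton path using chords. We overcome this by representing 2-matchings as integer flows in a network where every short cycle becomes an *even* flow. An exchange that is about to close a short cycle takes a detour, and the odd values left by the detour certify that it closes no other one.

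The network comes from a local version of Cunningham's split decomposition [4]. Alternating walks through networks of jump systems appear in [14], and a modified distance serves as a potential for $k=4$ in [20]. McKee [18] characterized distance-hereditary graphs by another property of the Hamilton cycles of their induced subgraphs, namely their number.

We leave two questions unresolved. We do not obtain a polynomial algorithm for all nonbipartite $k$-DH graphs. For $k=5$, we prove only that being $k$-DH is necessary for the jump system property.

### 1.3 Organization of the paper

In § 2 we decompose $k$-DH graphs. The main theorem is stated in § 3, together with the proof of its easy direction. The other direction is proved by an exchange procedure in § 4. We derive the algorithms in § 5 and the hardness results in § 6.

## 2 Locally Distance-Hereditary Graphs

The $k$-DH graphs include all distance-hereditary graphs and all graphs of girth greater than $k$. They are closed under adding pendant vertices and twins, because no obstruction has either. They may therefore contain many overlapping short cycles while their global structure is complicated.

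All obstructions share the following defect.

**Lemma 3.** *An obstruction has no Hamilton path from $v_1$ to $v_3$ or to $v_4$.*

*Proof.* The vertices $v_2$ and $v_\ell$ have degree two and would be inner vertices of such a path. The path would then contain both $v_1v_2$ and $v_1v_\ell$, although it ends at $v_1$. □

For the rest of this section, let $k\ge6$. Let $H$ be a $k$-DH graph with two nonadjacent vertices $a,a'$ that have at least two common neighbors. Let $B$ be the set of their common neighbors, and let $A$ be the set of vertices adjacent to all of $B$. Then $a,a'\in A$ and $A\cap B=\emptyset$. We call the edges between $A$ and $B$ *cross edges*.

**Lemma 4.** *Every path from $A$ to $B$ with at most $k$ vertices contains a cross edge.*

*Proof.* Let $P$ be a shortest counterexample. It has at least three vertices, its inner vertices lie outside $A\cup B$, and its only chord is the cross edge between its ends. As $H$ has no hole on at most $k$ vertices, $P$ has three or four vertices.

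Suppose $P=a_1ub$ with $a_1\in A$ and $b\in B$. Since $u\notin A$, some $b'\in B$ is not adjacent to $u$. We claim that there are nonadjacent $p,q\in A$ such that $u$ is adjacent to $p$ but not to $q$. Since $u\notin B$, it is adjacent to at most one of $a,a'$. If it is adjacent to one, take $\{p,q\}=\{a,a'\}$. Otherwise take $p=a_1$; since $a_1\notin B$, one of $a,a'$ serves as $q$. Now $\{p,q,b,b',u\}$ induces a gem if $b$ and $b'$ are adjacent, and a house otherwise.

Suppose $P=a_1vub$. By minimality, $u$ has no neighbor in $A$ and $v$ has none in $B$. Choose $b'\in B$ not adjacent to $u$, and $a_2\in\{a,a'\}$ not adjacent to $v$. If $a_1a_2$ is an edge, then $V(P)\cup\{a_2\}$ induces a house. If $bb'$ is an edge, then $V(P)\cup\{b'\}$ induces a house. Otherwise $V(P)\cup\{a_2,b'\}$ induces a domino. Each case contradicts the assumption on $H$. □

To *split* $H$ along $(A,B)$, we delete all cross edges, add a new vertex $\alpha$ joined to all of $A$, and add a new vertex $\beta$ joined to all of $B$. The pair $\{\alpha,\beta\}$ is a *junction*. Its two vertices are not adjacent.

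**Lemma 5.** *The graph obtained by splitting is $k$-DH.*

*Proof.* Suppose that it has an induced obstruction $O$ on at most $k$ vertices. If $O$ meets both $A\cup\{\alpha\}$ and $B\cup\{\beta\}$, a shortest path in $O$ between these sets avoids $\alpha$ and $\beta$, and contradicts Lemma 4. So assume that $O$ avoids $B\cup\{\beta\}$; the other case is handled in the same way.

Then $O$ contains $\alpha$, since otherwise it is an induced subgraph of $H$. Take any $b\in B$. The graph $O-\alpha$ is connected and meets $A$. By Lemma 4, $b$ has no neighbor in $V(O-\alpha)\setminus A$. Replacing $\alpha$ by $b$ therefore gives an induced copy of $O$ in $H$, a contradiction. □

**Lemma 6.** *Starting from a $k$-DH graph $G$, repeated splitting ends with a graph $G^*$ in which every edge lies in exactly one maximal clique, and every cycle of length at most $k$ lies in a clique.*

*Proof.* Since $|A|,|B|\ge2$, a splitting does not increase the number of edges. It increases the number of nonisolated vertices, so the process ends.

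In $G^*$, two nonadjacent vertices have at most one common neighbor. Hence the common neighbors of the ends of an edge are pairwise adjacent, which gives the first assertion. By the same property and Lemma 5, a cycle of length between four and $k$ has a chord. By induction, the two shorter cycles formed by the chord both lie in the maximal clique that contains the chord. □

## 3 A Jump System Theorem

Our main result is the following characterization.

**Theorem 7.** *Let $k\ge6$ and let $G$ be a simple graph. Then $J_k(G)$ is a jump system if and only if $G$ is $k$-DH.*

Taking $k=\max\{6,|V|\}$ gives a characterization of distance-hereditary graphs.

**Corollary 8.** *The degree sequences of the linear forests of $G$ form a jump system if and only if $G$ is distance-hereditary.*

We first prove necessity. This part holds for every $k$.

*Proof of necessity in Theorem 7.* Let $O$ be an induced obstruction on at most $k$ vertices, and let $C$ be its cycle $v_1\cdots v_\ell$. Let $p$ and $q$ be the degree sequences of $C-v_1v_2$ and $C-v_3v_4$, and let $\sigma=\chi_{v_2}$. The vector $p+\sigma$ has odd sum, so it is not in $J_k(G)$.

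The steps from $p+\sigma$ toward $q$ are $\chi_{v_1}$, $-\chi_{v_3}$ and $-\chi_{v_4}$. A $C_k$-free 2-matching inside $O$ is a linear forest. The first step would require a 2-regular linear forest. The other two would require a Hamilton path excluded by Lemma 3. □

We prove sufficiency in the language of $\mathcal U$-free 2-matchings. Theorem 7 is the case where $\mathcal U$ consists of all nonempty sets of at most $k$ vertices.

**Theorem 9.** *Let $k\ge6$ and let $G$ be $k$-DH. Let $\mathcal U$ be a family of nonempty sets of at most $k$ vertices that is closed under taking nonempty subsets. Then the degree sequences of the $\mathcal U$-free 2-matchings of $G$ form a jump system.*

Since $G$ is simple, we may assume that $\mathcal U$ contains all sets of one or two vertices. A 2-matching is then $\mathcal U$-free if and only if none of its cycles has its vertex set in $\mathcal U$.

## 4 An Exchange Procedure

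This section proves Theorem 9. Fix $G$, $k$ and $\mathcal U$ as there, and fix a sequence of splittings from $G$ to $G^*$ as in Lemma 6.

### 4.1 Flows

We define a network with three kinds of *nodes*: the vertices of $G$, called *terminals*; the junctions; and the maximal cliques of $G^*$ with at least two vertices.

For each such clique $Q$ and each $w\in Q$, there is a *link* $(w,Q)$. It joins the node $Q$ to the terminal $w$, or to the junction containing $w$. Let $L$ be the set of links, and let $L(w)$ be the set of links of the form $(w,Q)$. Each terminal $v$ also has a *slack* $o_v$, incident to $v$ only. Links and slacks are called *ports*.

A nonnegative integer vector $z$ indexed by the ports *satisfies*

- a terminal $v$ if $z(L(v))+z(o_v)=2$;
- a junction $\{\alpha,\beta\}$ if $z(L(\alpha))=z(L(\beta))$;
- a clique if the values on its links have an even sum, and none exceeds half of this sum.

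Changing one port of a satisfied node by one makes the node unsatisfied. A *flow* is a vector satisfying all nodes. Its *degree sequence* is given by $d_z(v)=2-z(o_v)$ for $v\in V$.

For any nonnegative vector $z$, a *component* of $z$ is a connected component of the graph formed by the links of positive value. A component is *closed* if $z$ satisfies all its nodes and vanishes on the slacks of its terminals. It is *bad* if it is closed and its set of terminals belongs to $\mathcal U$. We call $z$ *good* if it has no bad component.

Flows correspond to 2-matchings with multiplicities. Let $X$ be a multiset of edges of $G$ with all degrees at most two, where two copies of an edge count as a cycle of length two. At each splitting, replace every cross edge $ab$ of the current multiset by $a\alpha$ and $\beta b$. This produces a multiset $X^*$ of edges of $G^*$. Give the link $(w,Q)$ the number of edges of $X^*$ that lie in $Q$ and are incident to $w$, and give $o_v$ the value $2-d_X(v)$.

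The result is a flow, which we call the *image* of $X$. It has degree sequence $d_X$, and the ends of each edge of $X$ lie in one of its components.

**Lemma 10.** *Every flow $z$ is the image of a multiset $X$ such that the vertex sets of the cycles of $X$ are exactly the terminal sets of the closed components of $z$.*

*Proof.* We use the merging argument for Euler tours with restricted transitions; cf. Kotzig [17]. Replace each link $f$ by $z(f)$ parallel *units*, and pair the units at each node as follows.

- At a terminal with two units, pair them.
- At a junction $\{\alpha,\beta\}$, pair each unit of $L(\alpha)$ with a unit of $L(\beta)$.
- At a clique, pair units of different links. This is possible: list its $2s$ units link by link, and pair the $i$th with the $(i+s)$th.

The pairs arrange the units into closed chains and open chains. The open chains end at the terminals with exactly one unit.

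Suppose that a closed chain shares a node with another chain. This node is not a terminal. Let $\{e_1,e_2\}$ and $\{e_3,e_4\}$ be pairs of the two chains there. At least one of the pairings $\{e_1,e_3\},\{e_2,e_4\}$ and $\{e_1,e_4\},\{e_2,e_3\}$ obeys the rules above, and it merges the two chains. Repeat this as long as possible. Then the closed chains correspond exactly to the closed components.

A pair of units of $(w,Q)$ and $(w',Q)$ at a clique $Q$ defines an edge $ww'$ of $G^*$. Undo the splittings in reverse order. When undoing the splitting that created $\{\alpha,\beta\}$, replace any two edges $a\alpha$ and $\beta b$ paired at this junction by the cross edge $ab$, and keep the pairings elsewhere. No chain disappears in this process. At the end, each open chain is a path of $G$, and each closed chain is a cycle, through exactly its terminals. Their union $X$ has image $z$. □

The next lemma is the reason for introducing the network.

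**Lemma 11.** *If $K$ is a bad component of a vector $z$, then $z$ is even on every port at a node of $K$.*

*Proof.* These ports are zero, except for the links of $K$. Set all links outside $K$ to zero and all slacks outside $K$ to two. This gives a flow, which by Lemma 10 is the image of a single cycle of length at most $k$.

We claim that, after each splitting, the current multiset can be partitioned into cycles of length at most $k$. Consider one such cycle $C$ that contains a cross edge. Deleting its cross edges leaves paths, possibly single vertices. By Lemma 4, each of them has both ends in $A$ or both ends in $B$. In particular, $C$ has at least two cross edges. The new edges close each path into a cycle through $\alpha$ or $\beta$, and this cycle is no longer than $C$. The claim follows.

In $G^*$, each cycle of the partition lies in one clique by Lemma 6. Hence it contributes zero or two to each link. □

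**Lemma 12.** *The good flows and the $\mathcal U$-free 2-matchings have the same degree sequences.*

*Proof.* Let $F$ be $\mathcal U$-free, and let $T$ be the terminal set of a closed component of its image. Each vertex of $T$ has two $F$-neighbors, both in $T$. So $F$ has $|T|$ edges inside $T$, and $T\notin\mathcal U$.

Conversely, apply Lemma 10 to a good flow. No cycle of $X$ has its vertex set in $\mathcal U$. In particular $X$ has no repeated edge, and it is a $\mathcal U$-free 2-matching. □

### 4.2 Exchanges at a Single Node

In this subsection, vectors are indexed by the ports of one node.

**Lemma 13.** *Let $p$ and $q$ satisfy a node $\nu$. Let $f$ be a port of $\nu$, and let $\sigma=\pm\chi_f$ with $p+\sigma\ge0$. In each of the following cases, there is a vector $\tau$ of the stated form such that $p+\sigma+\tau$ satisfies $\nu$.*

(i) *If $\sigma$ is a step from $p$ toward $q$, then $\tau$ is a step from $p+\sigma$ toward $q$.*

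(ii) *If $g\ne f$ is a port with $p(g)>0$, then $\tau=\chi_g$ or $\tau=-\chi_g$.*

(iii) *If $p\ne q$ and $p(f)=q(f)$, then $\tau$ is a step from $p$ toward $q$.*

*Proof.* The condition at a terminal or a junction is one linear equation with coefficients $\pm1$, which $p+\sigma$ violates by one. In (i), some step toward $q$ repairs the violation, since $q$ satisfies the equation. In (ii), one of the two signs does. In (iii), the contributions of the entries of $q-p$ to the equation sum to zero and are not all zero. Both signs therefore occur, and we take a step that cancels $\sigma$.

Let $\nu$ be a clique. By the pairing in the proof of Lemma 10, the vectors satisfying $\nu$ are the degree sequences of the loopless multigraphs on the clique. Part (i) follows because the degree sequences of the subgraphs of a multigraph form a jump system [2].

Call a port *tight* if its value in $p$ is half of the sum. For $g\ne f$, and provided that the result is nonnegative,

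- $p+\chi_f+\chi_g$ always satisfies $\nu$;
- $p+\chi_f-\chi_g$ satisfies $\nu$ unless $f$ is tight;
- $p-\chi_f+\chi_g$ satisfies $\nu$ unless $g$ is tight;
- $p-\chi_f-\chi_g$ satisfies $\nu$ unless a port other than $f,g$ is tight.

Suppose $\sigma=\chi_f$. In (ii), take $\tau=\chi_g$. In (iii), take $\tau=\chi_g$ if $q(g)>p(g)$ for some $g$. Otherwise $q$ has a smaller sum than $p$, so $q(f)=p(f)$ shows that $f$ is not tight. Then any step toward $q$ works.

Suppose $\sigma=-\chi_f$. Since $p(f)>0$, at most one port other than $f$ is tight. If there is none, both parts follow from the list. If $t\neq f$ is tight, then $\tau=-\chi_t$ works, and so does $\tau=\chi_g$ for every $g\notin\{f,t\}$. This proves (ii). If none of these vectors is a step toward $q$ in (iii), then $q(t)\ge p(t)$ and $q(g)\le p(g)$ for all $g\ne t$. At least one inequality is strict, so $q(t)$ exceeds half of the sum of $q$, a contradiction. □

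### 4.3 Procedure Description

The procedure moves a single unsatisfied node through the network until a slack changes.

**Input:** Good flows $x,y$, and a step $\sigma=\pm\chi_u$ from $d_x$ toward $d_y$.

**Output:** A good flow with degree sequence $d_x+\sigma+\tau$, where $\tau$ is a step from $d_x+\sigma$ toward $d_y$.

**Step 0:** Obtain $z$ from $x$ by changing the slack $o_u$ by one toward $y(o_u)$. Put $\nu:=u$.

**Step 1 (Advance):** By Lemma 13(i), choose a step from $z$ toward $y$, at a port $g$ of $\nu$, such that the resulting vector $z'$ satisfies $\nu$. If $z'$ is good, put $z:=z'$ and $h:=g$, and go to Step 3. Otherwise go to Step 2.

**Step 2 (Detour):** Let $K$ be a bad component of $z'$. Choose a shortest path
$$\nu=\nu_0,\ f_1,\ \nu_1,\ \dots,\ f_r,\ \nu_r\qquad(r\ge0)$$
in $K$ to a node $\nu_r$ having a port on which $z'$ and $y$ differ. Put $f_0:=g$ and $\sigma_0:=\chi_g$.

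For $i=0,\dots,r-1$, use Lemma 13(ii) to choose $\sigma_{i+1}=\pm\chi_{f_{i+1}}$ such that $z'+\sigma_i+\sigma_{i+1}$ satisfies $\nu_i$. Then use Lemma 13(iii) to choose a step $\rho$ from $z'$ toward $y$, at a port $h$ of $\nu_r$, such that $z'+\sigma_r+\rho$ satisfies $\nu_r$. Replace $z$ by
$$z''=z'+\sigma_0+\sigma_1+\dots+\sigma_r+\rho .$$

**Step 3:** If $h$ is a slack, return $z$. Otherwise let $\nu$ be the end of $h$ that $z$ does not satisfy, and go to Step 1.

### 4.4 Proof of Validity

We show that the following holds whenever Step 1 begins.

> **(I)** The vector $z$ is good and satisfies every node except $\nu$. On the ports of $\nu$, it arises by one step toward $y$ from a vector satisfying $\nu$.

This is true after Step 0, because a bad component of $z$ would avoid $u$ and hence be a bad component of $x$. Condition (I) allows us to apply Lemma 13(i) in Step 1. If $z'$ is good, then either it is a flow, or (I) holds at the other end of $g$.

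**The detour is well defined.** Let $K$ be a bad component of $z'$. If $g$ is a link, its end other than $\nu$ is not satisfied by $z'$, and so lies outside $K$. If $\nu$ were also outside $K$, then $K$ would be a bad component of $z$. Thus $\nu$ belongs to $K$.

It follows that $z'(g)=0$, whether $g$ is a link or a slack. Since the step was toward $y$, we have
$$z=z'+\chi_g,\qquad y(g)=z'(g)=0. \tag{1}$$

If $y$ agreed with $z'$ on all ports at the nodes of $K$, then $K$ would be a bad component of $y$. So the path in Step 2 exists. By its minimality, $y$ and $z'$ agree on all ports of $\nu_0,\dots,\nu_{r-1}$. With Lemma 11, this gives
$$y(f_i)=z'(f_i)\in\{2,4,6,\dots\}\qquad(1\le i\le r). \tag{2}$$
By (1) and (2), the hypotheses of Lemma 13(ii) and (iii) hold where they are used.

**The detour preserves (I).** Since $y(h)\ne z'(h)$, the port $h$ differs from $f_0,\dots,f_r$ and is not incident to $\nu_0,\dots,\nu_{r-1}$. Hence $z''$ is nonnegative and satisfies $\nu_0,\dots,\nu_r$. By (1),
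$$z''=z+\sigma_1+\dots+\sigma_r+\rho. \tag{3}$$
Every other node therefore sees the same values in $z''$ as in $z$, with one exception. If $h$ is a link, its other end was satisfied by $z$, and now sees one step toward $y$.

It remains to show that $z''$ is good. Each node $\nu_i$ has the port $f_i$, on which $z''$ is odd. By Lemma 11, no bad component of $z''$ contains any $\nu_i$. Nor does it contain the other end of $h$, which is unsatisfied. So it would be a bad component of $z$, and there is none.

**The procedure terminates.** Let $\varepsilon=1/(|L|+1)$. Define $\Phi(z)=\sum_f\varphi_f(z(f))$, where the sum is over all ports and
$$\varphi_f(t)=\begin{cases}\varepsilon&\text{if $y(f)$ is even and $|t-y(f)|=1$},\\ |t-y(f)|&\text{otherwise.}\end{cases}$$
A step toward $y$ decreases $\Phi$ by at least $\varepsilon$. If it starts from an even value, it decreases $\Phi$ by at least one.

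Consider a detour in the form (3). By (2), each of $\sigma_1,\dots,\sigma_r$ increases $\Phi$ by exactly $\varepsilon$. The step $\rho$ starts from $z(h)=z'(h)$, which is even by Lemma 11. Therefore
$$\Phi(z'')\le\Phi(z)+r\varepsilon-1\le\Phi(z)-\varepsilon .$$
Each iteration thus decreases $\Phi$ by at least $\varepsilon$. Since $\Phi\ge0$, the procedure stops, and it returns a good flow.

After Step 0, a slack changes only once, in the last iteration and by a step toward $y$. So the output has the required degree sequence. By Lemma 12, this proves Theorem 9, and with it Theorem 7. □

## 5 Algorithms

### 5.1 Bipartite Graphs

Theorem 7 tells us exactly when Takazawa's hypothesis holds for all short cycles.

**Theorem 14.** *A bipartite graph is $k$-DH if and only if the vertex set of each cycle of length at most $k$ induces a Hamilton-laceable graph.*

*Proof.* In a bipartite obstruction, $v_1$ and $v_4$ have different colors. So it is not Hamilton-laceable, by Lemma 3.

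Conversely, let $H$ be a bipartite distance-hereditary graph with a Hamilton cycle $C$, and let $u,v$ have different colors. We may assume that $uv$ is not an edge of $C$. Choose edges $uu'$ and $vv'$ of $C$; their four ends are distinct. Apply Corollary 8 to the degree sequences of $C-uu'$ and $C-vv'$, with first step $\chi_{u'}$.

The second step is not $\chi_u$, since a linear forest is not 2-regular. It is not $-\chi_{v'}$, since $u$ and $v'$ have the same color and the color classes have equal size. Hence it is $-\chi_v$, which gives a Hamilton path from $u$ to $v$. □

We use the following result, in which single vertices count as Hamilton-laceable. We list explicitly the two subroutines that its algorithm calls.

**Theorem 15** ([22, Theorems 4 and 8])**.** *Let $G$ be bipartite. Let $\mathcal U$ contain all singletons and all pairs of adjacent vertices, and suppose that $G[U]$ is Hamilton-laceable for each $U\in\mathcal U$. Then the maximum size of a $\mathcal U$-free 2-matching is*
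$$\min_{X\subseteq V}\{|V|+|X|-c_{\mathcal U}(G-X)\},$$
*where $c_{\mathcal U}$ counts the components whose vertex set is in $\mathcal U$. A maximum one can be found in polynomial time, given polynomial subroutines for finding a member of $\mathcal U$ violated by a 2-matching, and for finding Hamilton paths with given ends in the graphs $G[U]$.*

Let $c_k(G-X)$ be the number of components of $G-X$ with at most $k$ vertices.

**Theorem 16.** *Let $G$ be bipartite and let $k\ge2$. If $G$ is $k$-DH, then*
$$\max\{|F| : F\text{ is a $C_k$-free 2-matching}\}=\min_{X\subseteq V}\{|V|+|X|-c_k(G-X)\}. \tag{4}$$
*Given any bipartite $G$ and any $k\ge2$, one can find in time polynomial in $|V|$ either a maximum $C_k$-free 2-matching or an induced obstruction on at most $k$ vertices.*

*Proof.* Let $\mathcal U$ consist of the singletons, the adjacent pairs, and the vertex sets of those cycles of length at most $k$ that induce distance-hereditary graphs. By Theorem 14, this family satisfies the hypothesis of Theorem 15.

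Both subroutines are available. A 2-matching violates $\mathcal U$ exactly when one of its cycles has its vertex set in $\mathcal U$, and distance-hereditary graphs can be recognized in polynomial time [1]. In the shrunk graphs of [22], we apply this test after expanding each shrunk set into a Hamilton path. The existence of a Hamilton path with given ends is decidable in polynomial time in distance-hereditary graphs [11]. As the class is hereditary, the path can then be built vertex by vertex.

Compute a maximum $\mathcal U$-free 2-matching $F$. Every $C_k$-free 2-matching is $\mathcal U$-free, so if $F$ is $C_k$-free it is the desired optimum. Otherwise a cycle of $F$ of length at most $k$ induces a graph that is not distance-hereditary. Deleting vertices as long as this remains true leaves an obstruction.

If $G$ is $k$-DH, the $\mathcal U$-free and the $C_k$-free 2-matchings coincide. Since $c_{\mathcal U}\le c_k$, Theorem 15 gives $\ge$ in (4). For the reverse inequality, a $C_k$-free 2-matching has at most $2|X|$ edges meeting $X$, and at most $|V\setminus X|-c_k(G-X)$ other edges. □

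### 5.2 Nonbipartite Graphs with Small Clusters

Relate two edges if they lie on a common cycle of length three or four. The classes of the equivalence relation generated in this way are the *clusters* of $G$. Theorem 7 allows us to use the reduction of [12] beyond $k=4$.

**Theorem 17.** *Fix a constant $c$. For $k\ge6$, a maximum $C_k$-free 2-matching can be found in polynomial time in $k$-DH graphs whose clusters have at most $c$ edges.*

*Proof.* A cycle of length between five and $k$ has a chord. By induction, every cycle of length at most $k$ lies in one cluster, together with its chords. Hence each cluster forms a $k$-DH graph, and a 2-matching is $C_k$-free if and only if its restriction to each cluster is.

To find a $C_k$-free 2-matching with a given degree sequence $d\in\{0,1,2\}^V$, introduce two Boolean variables for each cluster $P$ and each vertex $v$ of $P$. Their sum stands for the degree of $v$ in $P$. The constraint at $v$ requires exactly $d(v)$ of its variables to be one. The constraint at $P$ requires the sums to form a vector of $J_k(P)$.

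Each variable occurs in exactly two constraints, and each constraint has polynomially many tuples. Each constraint is an even delta-matroid, that is, a 0–1 jump system whose vectors have sums of equal parity. At a vertex, it is the base family of a uniform matroid. At a cluster, this follows from Theorem 7, since splitting a coordinate into Boolean coordinates preserves such jump systems [12, § 2.2]. Kazda, Kolmogorov and Rolínek [14] proved that Boolean constraint systems with these properties are solvable in polynomial time.

Finally, $J_k(G)$ is a jump system with even sums by Theorem 7. In this situation, polynomially many tests of degree sequences suffice to find a maximum solution [12, Lemma 2.5]. □

## 6 Hardness Results

We now turn Lemma 3 into a reduction, following the principle that a failed exchange can be used to copy information; see Feder [6].

**Theorem 18.** *Fix an obstruction $O$ and an integer $k\ge|V(O)|$. It is NP-complete to decide whether a graph has a $C_k$-free 2-factor, even if all its cycles of length at most $k$ lie in vertex-disjoint induced copies of $O$. If $O$ is bipartite, the graph can be taken to be bipartite.*

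*Proof.* We reduce from 3-dimensional matching. Let $X,Y,Z$ be disjoint sets of size $q$, and let $T\subseteq X\times Y\times Z$. Take the elements of $X\cup Y\cup Z$ as vertices. For each $t=(x,y,z)\in T$, add a copy $O_t$ of $O$, two vertices $p_t,r_t$, and the edges
$$xp_t,\quad p_tv_1^t,\quad r_tv_2^t,\quad yv_3^t,\quad zv_4^t .$$
Add $q$ *selector* vertices, each adjacent to all $r_t$. This graph is bipartite if $O$ is. Call an edge set *proper* if it has degree two at the vertices of the copies, degree one elsewhere, and no cycle inside a copy.

Suppose that $T$ contains $q$ disjoint triples. For each of them, take $xp_t$, $yv_3^t$, $zv_4^t$, an edge from $r_t$ to its own selector, and the cycle $v_1^t\cdots v_\ell^t$ without $v_3^tv_4^t$. For every other triple, take $p_tv_1^t$, $r_tv_2^t$, and this cycle without $v_1^tv_2^t$. The resulting set is proper.

Conversely, let $F$ be proper. For exactly $q$ triples $t$, it joins $r_t$ to a selector. For such $t$, the restriction of $F$ to $O_t$ is a spanning linear forest with no isolated vertex, whose ends lie in $\{v_1^t,v_3^t,v_4^t\}$. It is therefore a Hamilton path, and by Lemma 3 its ends are $v_3^t$ and $v_4^t$. So $F$ contains $yv_3^t$, $zv_4^t$ and $xp_t$. Since each element has degree one, these $q$ triples are disjoint.

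It remains to pass to 2-factors. Subdivide each edge outside the copies by $2k$ vertices of required degree one. This does not affect the existence of a proper set. The number of vertices of required degree one is even. Pair them up, and join each pair by a new path with $k$ or $k+1$ inner vertices, choosing the parity so as to keep a bipartite graph bipartite.

Every 2-factor contains all the new paths, and every cycle not inside a copy is longer than $k$. Hence the $C_k$-free 2-factors correspond to the proper sets. □

The clusters in this construction have bounded size. Thus no obstruction on at most $k$ vertices can be admitted in Theorem 17, unless $\mathrm P=\mathrm{NP}$. For bipartite graphs we obtain a full classification.

**Corollary 19.** *Fix $k\ge2$ and a set $\mathcal F$ of Hamiltonian graphs with at most $k$ vertices. Consider the maximum $C_k$-free 2-matching problem in bipartite graphs with no induced subgraph in $\mathcal F$. It is polynomially solvable if every bipartite obstruction on at most $k$ vertices has an induced subgraph in $\mathcal F$. Otherwise it is NP-hard.*

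*Proof.* In the first case the input is $k$-DH, and Theorem 16 applies. Otherwise apply Theorem 18 to a bipartite obstruction $O$ on at most $k$ vertices with no induced subgraph in $\mathcal F$. In the resulting graphs, every induced Hamiltonian subgraph on at most $k$ vertices lies in a copy of $O$, and so is not in $\mathcal F$. □

Finally, we show that Theorem 15 has no nonbipartite extension that accesses $\mathcal U$ only through an oracle, even when the jump system property holds. The argument is modeled on the oracle lower bound for matroid parity [13].

**Proposition 20.** *Suppose that $\mathcal U$ is given by oracles testing membership of vertex sets and $\mathcal U$-freeness of 2-matchings. A deterministic algorithm needs $2^{\Omega(|V|)}$ queries to decide whether a $\mathcal U$-free 2-factor exists. This holds even if $G$ is distance-hereditary, each $G[U]$ is a balanced complete bipartite graph, and the degree sequences of the $\mathcal U$-free 2-matchings form a jump system.*

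*Proof.* Let $t\ge3$. Take $K_{t,2t}$ with classes $A$ and $B$, where $|A|=t$. For each $b\in B$, add a new triangle and join two of its vertices to $b$. This graph has $9t$ vertices. It is distance-hereditary, since each block is complete bipartite or has four vertices.

Let $\mathcal U_0$ consist of the nonempty subsets of $A\cup B$ with equally many vertices in $A$ and in $B$. Every cycle meeting $A$ has its vertex set in $\mathcal U_0$, so there is no $\mathcal U_0$-free 2-factor.

For $S\subseteq B$ with $|S|=t$, let $\mathcal U_S=\mathcal U_0\setminus\{A\cup S\}$. There is a $\mathcal U_S$-free 2-factor. It consists of a cycle on $A\cup S$, the triangles belonging to the vertices of $S$, and a square through each other vertex of $B$ and its triangle.

A query distinguishes $\mathcal U_0$ from $\mathcal U_S$ for at most one $S$. Hence $\binom{2t}{t}$ queries are needed on the input $\mathcal U_0$. Closing any of these families under nonempty subsets does not change its free 2-matchings, so Theorem 9 gives the jump system property. □

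Proposition 20 does not apply to the explicit family of all short cycles. The complexity of the maximum $C_k$-free 2-matching problem in arbitrary $k$-DH graphs remains open.
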